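\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assm}{Assumption}

\newcommand{\RCW}{\mathrm{RCW}}
\newcommand{\DCW}{\mathrm{DCW}}
\newcommand{\RSG}{\mathrm{RSG}}
\newcommand{\DSG}{\mathrm{DSG}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Entropy Contraction for Overrelaxed Deterministic Scans:\\ A Gaussian Comparison Principle and a Discrete Analogue}
\author{Claude}
\date{Autonomous unpublished manuscript}

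\begin{document}
\maketitle

\begin{abstract}
A deterministic scan of overrelaxed component-wise updates can converge quadratically faster than the corresponding random scan. For Gaussian targets, this follows from the linear theory of successive overrelaxation (SOR). We show that the linear theory also controls a large class of non-Gaussian targets, and that it does so in relative entropy.

Take any Gaussian distribution and add an arbitrary convex potential to each coordinate, allowing hard constraints. For every ordering and every overrelaxation parameter, one sweep contracts relative entropy by the factor $\rho$, where $\rho$ is the energy norm of the SOR matrix of the Gaussian part. The Gaussian itself does no better than $\rho^2$. For Gibbs updates we obtain $\rho^2$, so the Gaussian is exactly the worst case. No condition is placed on the interaction graph, the dimension, or the smoothness of the potentials. Consequently, convex lattice fields in a box of side $n$ mix from a product start in order $n$ sweeps, up to a logarithm, while random scan can require order $n^2$.

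We also prove a discrete analogue. On the linear extensions of any $n$-element partial order, one Metropolis sweep of adjacent transpositions, each skipped with probability $1/(n+1)$, contracts relative entropy by $1-1/\{e(n+1)\}$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A component-wise Markov chain for a target $\Pi$ with $d$ components is assembled from kernels $K_1,\ldots,K_d$, where $K_j$ changes only component $j$ and is reversible for its full conditional distribution. The Gibbs update $P_j$, an exact draw from that distribution, is the basic example. Random scan applies a uniformly chosen $K_j$ at each step. Deterministic scan applies all of them in turn, and one such pass is called a sweep.

How much can be gained by fixing the order? Sharpening \cite{KJQ}, Kwon \cite[Theorem~1.1]{Kwon} proved that if $\|K_j-P_j\|\leq\lambda_0<1$ for all $j$, then the $L^2$ norm gaps of the two scans satisfy
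\begin{equation}\label{eq:kwon}
\eta_{\DCW}\leq\frac{2}{1-\lambda_0}\,d\,\eta_{\RCW}.
\end{equation}
For positive semidefinite updates the factor $2/(1-\lambda_0)$ can be replaced by two \cite{Kwon}. A large gain therefore requires updates with spectral values near $-1$, which move a component to the opposite side of its conditional distribution. Such updates are called overrelaxed. Kwon shows that~\eqref{eq:kwon} is asymptotically attained by a tridiagonal Gaussian target. This leaves open whether the gain survives when the target is not Gaussian, and whether it shortens the time needed to reach equilibrium from a distant start.

Overrelaxed sampling goes back to Adler \cite{Adler}. For a Gaussian target, the mean of the chain follows the SOR iteration, so convergence rates can be read from numerical linear algebra \cite{Young,BF,RS,FP}. Free-field calculations for several scanning rules are given in \cite{HK}. Versions for non-Gaussian conditionals were introduced by Brown and Woch \cite{BW} and Neal \cite{Neal}, and were assessed through Gaussian calculations and simulation. For these versions the mean obeys no closed recursion, and the linear theory does not apply directly.

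The choice of distance also matters. From a typical initialization in high dimension, the $\chi^2$ divergence is exponentially large in $d$. Converting a gap into a mixing time then costs a factor of order $d$, which can exceed the entire gain. Contraction of relative entropy costs only a factor of order $\log d$. Such contraction is known, at unaccelerated rates, for random-scan Gibbs samplers under log-concavity \cite{ALZ}; see \cite{BR} for deterministic scans of bounded-degree spin systems. Accelerated entropy bounds were recently obtained for underdamped Langevin dynamics \cite{Lu} and randomized Hamiltonian Monte Carlo \cite{MW,MSWW}. Those arguments use a velocity variable and a continuous flow, neither of which is present in a component-wise chain.

In this paper, we bound the entropy contraction of a single overrelaxed sweep. Our first result concerns the following targets.

\begin{assm}[Convex single-site potentials]\label{assm:target}
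The target on $\R^d$ is
\begin{equation}\label{eq:target}
\Pi(dx)\propto\exp\Bigl\{-\frac12x^\top Qx-\sum_{j=1}^dU_j(x_j)\Bigr\}\,dx,
\end{equation}
where $Q$ is symmetric positive definite and each $U_j:\R\to(-\infty,\infty]$ is convex and finite on some open interval.
\end{assm}

This class contains Gaussian fields truncated to boxes, convex $\varphi^4$ models, and posteriors of latent Gaussian fields under log-concave observations of individual coordinates.

Let $\Phi$ be the standard normal distribution function and $F_j$ the full conditional distribution function of $x_j$. Put $T_j=F_j^{-1}\circ\Phi$, a map that depends on $x_{-j}$. For $\lambda_j\in[0,1)$, the overrelaxed update $K_j$ replaces $x_j$ by
\begin{equation}\label{eq:update}
x_j'=T_j\Bigl(-\lambda_jT_j^{-1}(x_j)+\sqrt{1-\lambda_j^2}\,Z\Bigr),
\qquad Z\sim N(0,1).
\end{equation}
This is Adler's update after transformation to the Gaussian scale, an idea found in \cite{BW,Neal}. It is the Gibbs update when $\lambda_j=0$. When every $U_j$ vanishes, a sweep multiplies the mean by the SOR matrix
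\begin{equation*}
B=B_d\cdots B_1,\qquad B_j=I-\frac{1+\lambda_j}{Q_{jj}}\,e_je_j^\top Q.
\end{equation*}
Write $\|B\|_Q$ for its operator norm with respect to $a\mapsto(a^\top Qa)^{1/2}$. Set
\begin{equation*}
\lambda_0=\max_j\lambda_j,\qquad \rho=\max\{\|B\|_Q,\lambda_0\}<1.
\end{equation*}
If the $\lambda_j$ are equal, then $|\det B|=\lambda_0^d$ and hence $\rho=\|B\|_Q$.

\begin{theorem}\label{thm:comparison}
Under Assumption~\ref{assm:target}, the deterministic scan of the updates~\eqref{eq:update} satisfies
\begin{equation}\label{eq:main}
\KL{\nu P_{\DCW}}{\Pi}
\leq\Bigl(1-\frac{1-\rho^2}{1+\lambda_0}\Bigr)\KL{\nu}{\Pi}
\leq\rho\,\KL{\nu}{\Pi}
\end{equation}
for every probability measure $\nu$ with $\KL{\nu}{\Pi}<\infty$.
\end{theorem}

For the Gaussian target, no factor smaller than $\|B\|_Q^2$ is possible. With a common parameter, two sweeps for~\eqref{eq:target} are therefore always at least as effective, in the worst case over $\nu$, as one sweep for its Gaussian part. Every energy-norm estimate for SOR becomes a mixing bound that is uniform over the potentials $U_j$. Section~\ref{sec:examples} uses this to obtain square-root acceleration for lattice fields, including those with nonbipartite or long-range interactions, and for state-space models.

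Our second result shows that the same acceleration occurs on a discrete space, where there is no Gaussian part. Let $\Pi$ be uniform on the linear extensions $\sigma=(\sigma_1,\ldots,\sigma_n)$ of a partial order. Let $\tau_j$ exchange $\sigma_j$ and $\sigma_{j+1}$ if they are incomparable, and do nothing otherwise. Consider the Metropolis updates
\begin{equation}\label{eq:metropolis}
K_j=\frac{1-\lambda}{2}\,I+\frac{1+\lambda}{2}\,\tau_j,
\qquad j=1,\ldots,n-1.
\end{equation}

\begin{theorem}\label{thm:poset}
Let $\lambda\in(0,1)$ and $\beta=(1-\lambda)/(1+\lambda)$. For every partial order on $n\geq2$ elements and every $\nu$, the sweep of~\eqref{eq:metropolis} in the order $1,\ldots,n-1$ satisfies
\begin{equation}\label{eq:poset}
\KL{\nu P_{\DCW}}{\Pi}\leq
\Bigl\{1-\frac{1-\lambda}{2}(1-\beta)^{n-1}\Bigr\}\KL{\nu}{\Pi}.
\end{equation}
For $\lambda=(n-1)/(n+1)$, the factor in braces is at most $1-1/\{e(n+1)\}$.
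\end{theorem}

This chain mixes from every state after $O(n^2\log n)$ component updates. The worst-case order for the random-scan Gibbs sampler is $n^3\log n$ \cite{BD,Wilson}. Wang \cite{Wang} recently obtained running time $O(n^2\log n)$ from a random-to-random chain with long-range moves. Theorem~\ref{thm:poset} matches that running time and does not improve it. Its content is that the whole factor $n$ is obtained by changing only the scanning rule and holding probability of the classical local chain.

Both proofs expand relative entropy by the chain rule in the order opposite to the sweep. When component $j$ is updated, the later components have not yet moved, so anything constructed from them is a constant for that update. In Theorem~\ref{thm:comparison}, the object constructed is the Knothe--Rosenblatt displacement. Triangular transport was used for random-scan Gibbs samplers in \cite{ALZ}, and summing local losses along a sweep follows \cite{KJQ,Kwon}. The new local ingredient is Lemma~\ref{lem:local}. In Theorem~\ref{thm:poset}, the object is a volume-maximizing deformation of the order polytope. That argument borrows the variational idea of Minkowski's existence theorem \cite{Schneider} and resembles Gurvits's induction on capacity \cite{Gurvits}.

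Section~\ref{sec:setup} fixes notation and records the standard inequalities we use. Sections~\ref{sec:examples} and~\ref{sec:metropolis} derive consequences of the two theorems and compare costs with random scan. Section~\ref{sec:proof} proves Theorem~\ref{thm:comparison}, and Section~\ref{sec:discussion} describes its limits. Appendix~\ref{app:poset} proves Theorem~\ref{thm:poset}.

\section{Notation and problem setup}\label{sec:setup}

Write $x_{<j}=(x_i)_{i<j}$, and define $x_{>j}$ and $x_{\geq j}$ similarly. Kernels act on measures from the right, and
\begin{equation*}
P_{\RCW}=\frac1d\sum_{j=1}^dK_j,\qquad P_{\DCW}=K_1\cdots K_d.
\end{equation*}
Thus component $1$ is updated first. Other orderings in Theorem~\ref{thm:comparison} amount to permuting the coordinates. The subscripts $\RSG$ and $\DSG$ refer to the case $K_j=P_j$. The norm gap of a $\Pi$-invariant kernel $K$ is $\eta_K=1-\|K-\Pi\|$, with the operator norm of $L^2(\Pi)$. Our $P_{\DCW}$ is the adjoint of the operator in \cite{Kwon} and has the same gap.

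Relative entropy is $\KL{\nu}{\Pi}=\int\log(d\nu/d\Pi)\,d\nu$. We use its chain rule and the data-processing inequality freely. Suppose $\KL{\nu K}{\Pi}\leq(1-c)\KL{\nu}{\Pi}$ for all $\nu$. Then
\begin{equation}\label{eq:consequences}
\eta_K\geq\frac c2,\qquad
\|\nu K^t-\Pi\|_{\mathrm{TV}}^2\leq\frac12e^{-ct}\,\KL{\nu}{\Pi}.
\end{equation}
The second bound is Pinsker's inequality. For the first, take $d\nu=(1+\epsilon f)\,d\Pi$ with $f$ bounded and centered, and let $\epsilon\to0$ to obtain $\|K-\Pi\|^2\leq1-c$.

We need two facts about independent standard normal variables $\gamma$ and $Z$. Let $g$ be a nondecreasing function of $\gamma$, and let $\mathcal L$ denote the law of a random variable. Talagrand's inequality \cite{Talagrand} states that
\begin{equation}\label{eq:talagrand}
\E(g-\gamma)^2\leq2\,\KL{\mathcal L(g)}{\mathcal L(\gamma)}.
\end{equation}
The Gaussian logarithmic Sobolev inequality \cite{Gross}, in its semigroup form, states that for $|a|\leq1$,
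\begin{equation}\label{eq:ou}
\KL{\mathcal L(ag+\sqrt{1-a^2}\,Z)}{\mathcal L(\gamma)}
\leq a^2\,\KL{\mathcal L(g)}{\mathcal L(\gamma)}.
\end{equation}

Under Assumption~\ref{assm:target}, rescaling the coordinates commutes with~\eqref{eq:update} and preserves $\|B\|_Q$. Except in Section~\ref{sec:ssm}, we therefore assume
\begin{equation*}
Q=I-L-L^\top,\qquad L\text{ strictly lower triangular}.
\end{equation*}
Put $\omega_j=1+\lambda_j$. Define probability measures
\begin{equation*}
\mu_j(dy)\propto e^{-y^2/2-U_j(y)}\,dy,\qquad
\mu=\mu_1\otimes\cdots\otimes\mu_d,\qquad
\pi_{j,\theta}(dy)\propto e^{\theta y}\mu_j(dy).
\end{equation*}
Then $d\Pi/d\mu\propto\exp(x^\top Lx)$, and the full conditional of $x_j$ is $\pi_{j,\theta}$ with $\theta=(Lx+L^\top x)_j$. On each conditional fiber, $K_j$ is conjugate to a Gaussian autoregression with eigenvalues $(-\lambda_j)^k$, $k\geq0$. Hence it is reversible and $\|K_j-P_j\|=\lambda_j$.

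The next lemma is the one-dimensional case of Caffarelli's contraction theorem \cite{Caffarelli}. We include a proof that covers hard constraints.

\begin{lemma}\label{lem:lipschitz}
Let $F$ be the distribution function of $\pi_{j,\theta}$, and let $T=F^{-1}\circ\Phi$. Then both $T$ and $g\mapsto g-T(g)$ are nondecreasing. In particular, $\pi_{j,\theta}$ has variance at most one.
\end{lemma}
\begin{proof}
Let $p$ be the density of $\pi_{j,\theta}$. Fix $g$, put $x=T(g)$, and let $c$ be a subgradient of $-\log p$ at $x$. Strong convexity gives $p(y)\leq p(x)\Phi'(y-x+c)/\Phi'(c)$. Integrating on either side of $x$ yields
\begin{equation*}
\Phi(g)\leq p(x)\frac{\Phi(c)}{\Phi'(c)},\qquad
1-\Phi(g)\leq p(x)\frac{1-\Phi(c)}{\Phi'(c)}.
\end{equation*}
The first ratio increases in $c$ and the second decreases. Use the first inequality if $c\leq g$ and the second otherwise. In both cases $T'(g)=\Phi'(g)/p(x)\leq1$. The variance equals $\frac12\E\{T(\gamma)-T(Z)\}^2$ and is therefore at most one.
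\end{proof}

We also use the classical energy identity for SOR; compare \cite[Appendix~A]{Kwon}.

\begin{lemma}\label{lem:sor}
For $r>0$, the inequality $\|B\|_Q^2\leq1-r$ holds if and only if
\begin{equation}\label{eq:sor}
r\sum_{j=1}^d\frac{\{\xi_j-\omega_j(L^\top\xi)_j\}^2}{1-\lambda_j^2}
\leq\xi^\top Q\xi\qquad\text{for all }\xi\in\R^d.
\end{equation}
In particular, $\|B\|_Q<1$.
\end{lemma}
\begin{proof}
Let $M=\operatorname{diag}(\omega_j^{-1})-L$ and $\Delta=M+M^\top-Q=\operatorname{diag}\{(1-\lambda_j)/\omega_j\}$. If $v=a-Ba$, the $j$th update gives $v_j=\omega_j(Qa+Lv)_j$. Thus $Mv=Qa$, and
\begin{equation*}
a^\top Qa-(Ba)^\top Q(Ba)=2v^\top Mv-v^\top Qv=v^\top\Delta v.
\end{equation*}
Hence $\|B\|_Q^2\leq1-r$ is equivalent to $M^{-\top}\Delta M^{-1}\succeq rQ^{-1}$. Inverting gives $rM\Delta^{-1}M^\top\preceq Q$, which is~\eqref{eq:sor}.
\end{proof}

\section{Gibbs and overrelaxed samplers}\label{sec:examples}

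\subsection{Gaussian sharpness}

Suppose every $U_j$ vanishes. A sweep maps $N(a,Q^{-1})$ to $N(Ba,Q^{-1})$, and the relative entropy of $N(a,Q^{-1})$ is $\frac12a^\top Qa$. The best contraction factor is therefore at least $\|B\|_Q^2$. Taking $\lambda_0=0$ in Theorem~\ref{thm:comparison} gives an exact statement.

\begin{corollary}[Gibbs updates]\label{cor:gibbs}
Under Assumption~\ref{assm:target}, $\KL{\nu P_{\DSG}}{\Pi}\leq\|B\|_Q^2\,\KL{\nu}{\Pi}$, where $B$ is the Gauss--Seidel matrix of $Q$. For each $Q$ and each ordering, this constant is attained when $U_1=\cdots=U_d=0$.
\end{corollary}

\subsection{Lattice fields}

The condition $\|L\|\leq1/2$ and the parameter choice below come from the theory of symmetric SOR \cite{Young}.

\begin{corollary}\label{cor:sqrt}
Suppose Assumption~\ref{assm:target} holds, $\|L\|\leq1/2$, and $Q\succeq\alpha I$ with $0<\alpha\leq1/2$. Take every $\lambda_j$ equal to $\lambda=(1-\sqrt{2\alpha})/(1+\sqrt{2\alpha})$. Then
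\begin{equation}\label{eq:sqrt}
\KL{\nu P_{\DCW}}{\Pi}\leq\bigl(1-\sqrt{\alpha/2}\bigr)\KL{\nu}{\Pi}.
\end{equation}
If $\bar x$ is the mean of the product measure $\mu$, then $\|\mu P_{\DCW}^t-\Pi\|_{\mathrm{TV}}\leq\varepsilon$ whenever
\begin{equation}\label{eq:mixing}
t\geq\sqrt{\frac2\alpha}\,\log\frac{d+|\bar x|^2}{4\alpha\varepsilon^2}.
\end{equation}
\end{corollary}
\begin{proof}
Put $s=\sqrt{2\alpha}$ and $\omega=1+\lambda=2/(1+s)$. Then
\begin{align*}
(I-\omega L)(I-\omega L)^\top
&=\omega Q+(1-\omega)I+\omega^2LL^\top\\
&\preceq\omega Q+(1-\omega/2)^2I
\preceq\frac{2(2+s)}{(1+s)^2}\,Q.
\end{align*}
Since $1-\lambda^2=4s/(1+s)^2$, condition~\eqref{eq:sor} holds with $r=2s/(2+s)$. Also $r\leq1-\lambda^2$, so $1-\rho^2\geq r$. Theorem~\ref{thm:comparison} and $r/\omega\geq s/2$ give~\eqref{eq:sqrt}.

The target is $\alpha$-strongly log-concave, so it satisfies $\KL{\mu}{\Pi}\leq(2\alpha)^{-1}\int|\nabla\log(d\mu/d\Pi)|^2\,d\mu$ \cite{BL}. The gradient is $-(L+L^\top)x$ and has norm at most $|x|$. Lemma~\ref{lem:lipschitz} then gives $\KL{\mu}{\Pi}\leq(d+|\bar x|^2)/(2\alpha)$, and~\eqref{eq:consequences} gives~\eqref{eq:mixing}.
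\end{proof}

For example, index the coordinates by any finite subset of $\mathbb Z^k$, in lexicographic order. Let $Q_{uu}=1$ and $Q_{uv}=-J(u-v)$ for $u\neq v$, where $J$ is even and $\sum_{u\neq0}|J(u)|\leq1$. Every row and column of $L$ has absolute sum at most $1/2$, so $\|L\|\leq1/2$. The interaction may have any range and either sign.

For the nearest-neighbor interaction $J(\pm e_i)=1/(2k)$ on $\{1,\ldots,n\}^k$, $n\geq2$, we may take $\alpha=1-\cos\{\pi/(n+1)\}$. Then $\sqrt{\alpha/2}\geq1/(n+1)$, and
\begin{equation}\label{eq:box}
\KL{\nu P_{\DCW}}{\Pi}\leq\frac{n}{n+1}\,\KL{\nu}{\Pi}
\end{equation}
in every lattice dimension and for all convex potentials. The next proposition gives the comparison with other samplers.

\begin{proposition}\label{prop:random}
Under Assumption~\ref{assm:target}, let $\Sigma$ be the covariance matrix of $\Pi$. Then $d\eta_{\RCW}\leq2/\|\Sigma\|$ for any reversible component-wise updates, and $\eta_{\DSG}\leq2/\|\Sigma\|$ for any ordering.
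\end{proposition}
\begin{proof}
Let $a$ be a leading unit eigenvector of $\Sigma$, and let $f$ be the centered version of $a^\top x$. Its variance is $\|\Sigma\|$. Lemma~\ref{lem:lipschitz} gives $\ip{f}{(I-P_j)f}_\Pi\leq a_j^2$, so $d\eta_{\RSG}\leq1/\|\Sigma\|$. The first claim follows in the same way from $I-K_j\preceq2(I-P_j)$. The second follows from~\eqref{eq:kwon} with $\lambda_0=0$.
\end{proof}

In the nearest-neighbor example, suppose the potentials vanish on a sub-box of side at least $n/2$ and are arbitrary elsewhere. Conditioning on the complement of the sub-box shows that $\|\Sigma\|\geq n^2/(2\pi^2)$. On the reciprocal-gap scale, random scan and deterministic-scan Gibbs sampling then cost at least a constant times $dn^2$ component updates. By~\eqref{eq:box} and~\eqref{eq:consequences}, the overrelaxed scan costs at most $2d(n+1)$. Since $1-\lambda$ is of order $1/n$, all of these targets attain~\eqref{eq:kwon} up to a universal constant.

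\begin{remark}[Checkerboard order]
The nearest-neighbor bound also applies to checkerboard sweeps after a delay. Number the half-sweeps so that site $u$ is updated in half-sweep $s$ when $s-\sum_iu_i$ is even, and give that update the index $(s-\sum_iu_i)/2$. Sort the updates by index, breaking ties lexicographically. This preserves the order of any two updates at equal or adjacent sites, and all other updates commute. Thus $t$ checkerboard sweeps contain at least $t-kn$ complete lexicographic sweeps. The remaining updates cannot increase relative entropy.
\end{remark}

\subsection{State-space models}\label{sec:ssm}

Let $x_1,\ldots,x_d$, $d\geq3$, have a stationary Gaussian AR(1) prior with coefficient $\phi\in(-1,1)$. Suppose each observation has a log-concave likelihood in one $x_j$. This includes stochastic volatility, Poisson counts, binary responses, and censoring.

\begin{corollary}\label{cor:ssm}
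Take $\lambda_1=\lambda_d=0$ and $\lambda_j=\phi^2$ for $1<j<d$. For every $d$ and all observed data, the posterior $\Pi$ satisfies
\begin{equation*}
\KL{\nu P_{\DCW}}{\Pi}\leq\frac{2\phi^2}{1+\phi^2}\,\KL{\nu}{\Pi}\leq|\phi|\,\KL{\nu}{\Pi}.
\end{equation*}
\end{corollary}
\begin{proof}
With unit innovation variance,
\begin{equation*}
\xi^\top Q\xi=\sum_{j<d}(\xi_j-\phi\xi_{j+1})^2+(1-\phi^2)\xi_d^2,
\end{equation*}
and $Q_{jj}=\omega_j$ for every $j$. After undoing the normalization of the diagonal, the sum in~\eqref{eq:sor} becomes
\begin{equation*}
\sum_j\frac{\bigl(Q_{jj}\xi_j+\omega_j\sum_{i>j}Q_{ji}\xi_i\bigr)^2}{Q_{jj}(1-\lambda_j^2)}
=(\xi_1-\phi\xi_2)^2+\sum_{1<j<d}\frac{(\xi_j-\phi\xi_{j+1})^2}{1-\phi^2}+\xi_d^2.
\end{equation*}
Thus~\eqref{eq:sor} holds with $r=1-\phi^2$. Apply Theorem~\ref{thm:comparison} with $\rho\leq|\phi|$ and $\lambda_0=\phi^2$.
\end{proof}

For a long series with uninformative data, Proposition~\ref{prop:random} limits the Gibbs sampler to a gap of order $(1-|\phi|)^2$ per sweep.

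\section{Metropolis-within-Gibbs sampling of linear extensions}\label{sec:metropolis}

Encode a linear extension by the $d=n-1$ sets $x_j=\{\sigma_1,\ldots,\sigma_j\}$. Given the other sets, $x_j$ is uniform on one or two values, so $P_j=(I+\tau_j)/2$. The update~\eqref{eq:metropolis} equals $(1+\lambda)P_j-\lambda I$ and satisfies $\|K_j-P_j\|\leq\lambda$. It has the same form as the Metropolis pyramid update in \cite{Kwon}, for which increasing $\lambda$ slows the deterministic scan. Here the effect is reversed.

\begin{corollary}\label{cor:poset}
Let $\lambda=(n-1)/(n+1)$. For every partial order and every starting state, the deterministic scan is within total variation distance $\varepsilon$ of $\Pi$ after
\begin{equation*}
t\geq e(n+1)\log\frac{\log n!}{2\varepsilon^2}
\end{equation*}
sweeps, and $\eta_{\DCW}\geq1/\{2e(n+1)\}$. For the antichain, $d\eta_{\RCW}\leq12/\{n(n+1)\}$.
\end{corollary}
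\begin{proof}
Use Theorem~\ref{thm:poset}, \eqref{eq:consequences}, and $\KL{\nu}{\Pi}\leq\log n!$. For the antichain, let $f$ be the centered position of a fixed element. It has variance $(n^2-1)/12$, and $\ip{f}{(I-K_j)f}_\Pi\leq1/n$ for each $j$.
\end{proof}

An element moves left by at most one position in a sweep, so the antichain needs order $n$ sweeps. The worst-case bound is therefore sharp up to the logarithm. Overrelaxation is essential: every fixed sequence of Gibbs updates needs at least $(1/24-o(1))n^3\log n$ updates to mix the antichain \cite{PA}.

\section{The general comparison}\label{sec:proof}

\subsection{A one-dimensional inequality}

The following lemma treats a single update. In the application, $\xi$ and $h$ are large and nearly equal. It is essential that only their difference appears on the right side.

\begin{lemma}\label{lem:local}
Let $\pi=\pi_{j,\theta}$, and let $T$ be as in Lemma~\ref{lem:lipschitz}. Fix $\lambda\in[0,1]$ and put $\omega=1+\lambda$. Let $Y\sim q$, and let $Y^*\sim q^*$ be a nondecreasing function of $Y$, where $\KL{q}{\pi}$ and $\KL{q^*}{\pi}$ are finite. Put $\xi=Y-Y^*$, and obtain $Y'$ from $Y$ by~\eqref{eq:update}. Then, for every $h\in\R$ and $\Gamma\geq1$,
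\begin{equation}\label{eq:local}
\KL{q}{\pi}-\KL{q^*}{\pi}+\frac12\E\xi^2+\frac h\omega\E(Y'-Y)
\leq\frac{\E(\xi-h)^2}{2\Gamma}+\omega\Gamma\,\KL{q}{\pi}.
\end{equation}
\end{lemma}
\begin{proof}
Realize $Y$ as a nondecreasing function of a standard normal $\gamma$. Then $g=T^{-1}(Y)$ and $g^*=T^{-1}(Y^*)$ are also nondecreasing functions of $\gamma$. Write $\zeta=g-\gamma=z(\gamma)$. By~\eqref{eq:talagrand},
\begin{equation}\label{eq:two-transports}
\E\zeta^2\leq2\,\KL{q}{\pi},\qquad
\E(g^*-\gamma)^2\leq2\,\KL{q^*}{\pi}.
\end{equation}
In particular, all variables below are square-integrable.

Let $\gamma'=-\lambda\gamma+\sqrt{1-\lambda^2}\,Z$, so that $Y'=T(\gamma'-\lambda z(\gamma))$. The pair $(\gamma,\gamma')$ is exchangeable. Hence $Y'$ has the same law as $T(\tilde g)$, where
\begin{equation*}
\tilde g=\gamma-\lambda\zeta',\qquad\zeta'=z(\gamma').
\end{equation*}
Define
\begin{equation*}
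s=\frac{\zeta+\lambda\zeta'}{\omega},\qquad
t=\frac{\zeta-\zeta'}{\omega},\qquad
w=\frac{T(g)-T(\tilde g)}{\omega},\qquad
v=w+\lambda t,\qquad b=s-w.
\end{equation*}
Then $g-\tilde g=\omega s$ and $\zeta=s+\lambda t=v+b$. Since $\zeta$ and $\zeta'$ have the same law,
\begin{equation}\label{eq:moments}
\E t=0,\qquad
\E(s^2+\lambda t^2)=\frac{\E(\zeta^2+\lambda\zeta'^2)}{\omega}=\E\zeta^2.
\end{equation}
Lemma~\ref{lem:lipschitz} gives $|w|\leq|s|$, so Cauchy--Schwarz yields
\begin{equation}\label{eq:v}
v^2\leq(|s|+\lambda|t|)^2\leq\omega(s^2+\lambda t^2).
\end{equation}
Because $h$ is constant and $\E t=0$,
\begin{equation}\label{eq:young}
\frac h\omega\E(Y'-Y)=-h\,\E v
\leq\frac{\E(\xi-h)^2}{2\Gamma}+\frac\Gamma2\E v^2-\E(\xi v).
\end{equation}

Put $A=g-g^*-\xi$, so that $g^*-\gamma=\zeta-A-\xi$. We next bound
\begin{equation*}
R:=\frac12\xi^2-\frac12(g^*-\gamma)^2-\xi v
=-\frac12(\zeta-A)^2+\xi(b-A).
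\end{equation*}
By Lemma~\ref{lem:lipschitz}, the increments of $T$ and of $\mathrm{id}-T$ between any two points have nonnegative product. For the pairs $(g,g^*)$ and $(\tilde g,g^*)$, this says
\begin{equation*}
\xi A\geq0,\qquad(\xi-\omega w)(A-\omega b)\geq0.
\end{equation*}
Using these in turn gives $\xi(b-A)\leq\xi(b-A/\omega)\leq w(\omega b-A)$. Since $\omega b-\zeta=\lambda b-v$, it follows that
\begin{equation}\label{eq:R}
\begin{aligned}
R&\leq-\frac12(\zeta-A)^2+w(\zeta-A)+w(\lambda b-v)\\
&\leq\frac12w^2-wv+\lambda wb\\
&=-\frac12v^2+\frac12\lambda^2t^2+\lambda wb
\leq-\frac12v^2+\frac\lambda2(s^2+\lambda t^2).
\end{aligned}
\end{equation}
The last step uses $wb=w(s-w)\leq s^2/4$.

By the second inequality in~\eqref{eq:two-transports} and by~\eqref{eq:young}, the left side of~\eqref{eq:local} is at most
\begin{equation*}
\KL{q}{\pi}+\frac{\E(\xi-h)^2}{2\Gamma}+\frac\Gamma2\E v^2+\E R.
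\end{equation*}
Equations~\eqref{eq:moments}, \eqref{eq:v} and~\eqref{eq:R} bound the last two terms together by
\begin{equation*}
\frac{(\Gamma-1)\omega+\lambda}{2}\,\E\zeta^2=\frac{\omega\Gamma-1}{2}\,\E\zeta^2.
\end{equation*}
The first inequality in~\eqref{eq:two-transports} completes the proof.
\end{proof}

\subsection{From one update to a sweep}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
Let $X\sim\nu$, and let $X'$ be the result of one sweep. Immediately before update $j$, the state is $(X'_{<j},X_{\geq j})$. Denote its law by $\nu_{j-1}$, and put $\nu_d=\nu P_{\DCW}$. Each $\nu_j$ has finite relative entropy with respect to $\Pi$. Since $\Pi$ has Gaussian tails, each $\nu_j$ has finite second moments, and therefore also finite relative entropy with respect to $\mu$.

\emph{The local losses.}
Let $\mathcal G_j$ be generated by $(X'_{<j},X_{>j})$, and let $q_j$ be the conditional law of $X_j$ given $\mathcal G_j$. Update $j$ targets $\pi_{j,\theta_j}$, where
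\begin{equation*}
\theta=LX'+L^\top X.
\end{equation*}
Set $I_j=\E\,\KL{q_j}{\pi_{j,\theta_j}}$. The update leaves the other coordinates fixed, so the chain rule and~\eqref{eq:ou} give
$\KL{\nu_{j-1}}{\Pi}-\KL{\nu_j}{\Pi}\geq(1-\lambda_j^2)I_j$. Hence
\begin{equation}\label{eq:loss}
\KL{\nu}{\Pi}-\KL{\nu P_{\DCW}}{\Pi}\geq\sum_{j=1}^d(1-\lambda_j^2)I_j.
\end{equation}
It remains to bound $\KL{\nu}{\Pi}$ by a multiple of this sum.

\emph{Transport in the reverse order.}
Construct $X_d^*,\ldots,X_1^*$ successively. Given $X_{>j}$, let $X_j^*$ be the image of $X_j$ under the nondecreasing map from $\nu(dx_j\mid x_{>j}=X_{>j})$ to $\Pi(dx_j\mid x_{>j}=X^*_{>j})$. This map exists because $\nu$ has a density. Then $X^*\sim\Pi$, and $X_j^*$ is a function of $X_{\geq j}$ that is nondecreasing in $X_j$. Put $\xi=X-X^*$. Let $q_j^*$ be the conditional law of $X_j^*$ given $\mathcal G_j$, and set $I_j^*=\E\,\KL{q_j^*}{\pi_{j,\theta_j}}$.

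Write $D_j(Y\mid\mathcal F)=\E\,\KL{\mathcal L(Y\mid\mathcal F)}{\mu_j}$. The chain rule and the construction of $X^*$ give
\begin{equation}\label{eq:chain}
\KL{\nu}{\mu}-\KL{\Pi}{\mu}
=\sum_{j=1}^d\bigl\{D_j(X_j\mid X_{>j})-D_j(X_j^*\mid X_{>j})\bigr\}.
\end{equation}
The difference $D_j(Y\mid\mathcal G_j)-D_j(Y\mid X_{>j})$ is the conditional mutual information of $Y$ and $X'_{<j}$ given $X_{>j}$. For $Y=X_j$ it is finite, since $D_j(X_j\mid\mathcal G_j)\leq\KL{\nu_{j-1}}{\mu}$. By data processing, it is no larger for $Y=X_j^*$. Therefore
\begin{equation}\label{eq:processing}
\begin{aligned}
D_j(X_j\mid X_{>j})-D_j(X_j^*\mid X_{>j})
&\leq D_j(X_j\mid\mathcal G_j)-D_j(X_j^*\mid\mathcal G_j)\\
&=I_j-I_j^*+\E(\theta_j\xi_j),
\end{aligned}
\end{equation}
and every term is finite. The equality uses $d\pi_{j,\theta}/d\mu_j\propto e^{\theta y}$.

Since $d\Pi/d\mu\propto\exp(x^\top Lx)$,
\begin{align*}
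\KL{\nu}{\Pi}
&=\KL{\nu}{\mu}-\KL{\Pi}{\mu}+\E\bigl(X^{*\top}LX^*-X^\top LX\bigr)\\
&=\KL{\nu}{\mu}-\KL{\Pi}{\mu}+\E\bigl\{\xi^\top L\xi-\xi^\top(L+L^\top)X\bigr\}.
\end{align*}
Now use~\eqref{eq:chain} and~\eqref{eq:processing}, together with
\begin{equation*}
\theta-(L+L^\top)X=L(X'-X),\qquad
\xi^\top L\xi=\frac12|\xi|^2-\frac12\xi^\top Q\xi.
\end{equation*}
With $h_j=\omega_j(L^\top\xi)_j$, we obtain
\begin{equation}\label{eq:sweep}
\KL{\nu}{\Pi}+\frac12\E(\xi^\top Q\xi)
\leq\sum_{j=1}^d\Bigl[I_j-I_j^*+\frac12\E\xi_j^2+\frac1{\omega_j}\E\{h_j(X_j'-X_j)\}\Bigr].
\end{equation}

\emph{Applying the one-dimensional inequality.}
The variable $h_j$ depends only on $\xi_{>j}$, hence only on $X_{>j}$. It is therefore $\mathcal G_j$-measurable. Given $\mathcal G_j$, the variable $X_j^*$ is a nondecreasing function of $X_j$, and $X_j'$ is obtained from $X_j$ by~\eqref{eq:update}. Put $r=1-\rho^2$ and $\Gamma_j=(1-\lambda_j^2)/r$. Since $\rho\geq\lambda_0$, we have $\Gamma_j\geq1$. Applying Lemma~\ref{lem:local} conditionally on $\mathcal G_j$ bounds the right side of~\eqref{eq:sweep} by
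\begin{equation*}
\sum_{j=1}^d\frac{\E(\xi_j-h_j)^2}{2\Gamma_j}+\sum_{j=1}^d\omega_j\Gamma_jI_j.
\end{equation*}
By Lemma~\ref{lem:sor}, the first sum is at most $\frac12\E(\xi^\top Q\xi)$. Cancelling this finite term gives
\begin{equation}\label{eq:tensorization}
\KL{\nu}{\Pi}\leq\frac{1+\lambda_0}{1-\rho^2}\sum_{j=1}^d(1-\lambda_j^2)I_j.
\end{equation}
Together with~\eqref{eq:loss}, this proves the first inequality in~\eqref{eq:main}. The second follows from $1+\lambda_0\leq1+\rho$.
\end{proof}

\subsection{Hybrid updates}

A common alternative to~\eqref{eq:update} mixes exact reflections with Gibbs draws. The same argument covers it.

\begin{corollary}\label{cor:hybrid}
Suppose $K_j$ replaces $x_j$ by $F_j^{-1}\{1-F_j(x_j)\}$ with probability $\lambda_j$, and makes a Gibbs draw otherwise. Under Assumption~\ref{assm:target},
\begin{equation*}
\KL{\nu P_{\DCW}}{\Pi}\leq\Bigl(1-\frac{1-\rho^2}{1+3\lambda_0}\Bigr)\KL{\nu}{\Pi}.
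\end{equation*}
\end{corollary}
\begin{proof}
Average the cases $\lambda=0$ and $\lambda=1$ of~\eqref{eq:local} with weights $(1-\lambda_j)/\omega_j$ and $2\lambda_j/\omega_j$. This gives~\eqref{eq:local} for the hybrid update, with the coefficient $\omega\Gamma$ replaced by $(1+3\lambda_j)\Gamma/\omega_j$. The derivation of~\eqref{eq:sweep} is unchanged, so
\begin{equation*}
\KL{\nu}{\Pi}\leq\frac{1+3\lambda_0}{1-\rho^2}\sum_j(1-\lambda_j)I_j.
\end{equation*}
By convexity of relative entropy, update $j$ loses at least $(1-\lambda_j)I_j$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Inequality~\eqref{eq:kwon} limits what a deterministic scan can gain over random scan. Theorems~\ref{thm:comparison} and~\ref{thm:poset} show that a gain of this order is attained by broad families of non-Gaussian and discrete targets, at a rate that also governs convergence from a cold start.

Theorem~\ref{thm:comparison} holds for every $Q$, but it gives acceleration only when the one-sweep norm $\|B\|_Q$ does. It does not transfer bounds on the spectral radius of $B$, which can be smaller. The proof uses scalar components and a quadratic interaction. Convexity of the potentials enters the one-dimensional inequality only through Lemma~\ref{lem:lipschitz}. We do not know whether the factor $1+\lambda_0$ in~\eqref{eq:main} can be removed.

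As in \cite{Kwon}, cost is counted in component updates. An update~\eqref{eq:update} evaluates a univariate distribution function and its inverse, and may take longer than a Gibbs draw. We have not analyzed numerical error in these evaluations.

\appendix

\section{The linear-extension sweep}\label{app:poset}

\subsection{A volume functional}

Let $J$ be a partial order with $m\geq1$ elements. Write $\max J$ for its set of maximal elements and $c(J)$ for its number of linear extensions. The last element of a uniform linear extension has law
\begin{equation*}
\pi_J(b)=\frac{c(J-b)}{c(J)},\qquad b\in\max J.
\end{equation*}
For $h\in[0,\infty)^{\max J}$, define
\begin{equation*}
V_J(h)=\operatorname{vol}\bigl\{y\in[0,\infty)^J:\ y_a\leq y_b\text{ if }a\prec b,\quad y_b\leq h_b\text{ if }b\in\max J\bigr\}.
\end{equation*}
This function is continuous and homogeneous of degree $m$. It is positive exactly when every $h_b$ is positive. Dividing the order polytope into simplices gives $V_J(\mathbf1)=c(J)/m!$ \cite{Stanley}.

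For a strictly positive probability vector $p$ on $\max J$, put
\begin{equation}\label{eq:psi}
\Psi_J(p)=\max_{h>0}\Bigl\{\log\frac{V_J(h)}{V_J(\mathbf1)}-m\log\ip{p}{h}\Bigr\}.
\end{equation}
By homogeneity we may impose $\ip{p}{h}=1$, and compactness shows that the maximum is attained. Taking $h=\mathbf1$ gives $\Psi_J\geq0$. If $m=1$, then $\Psi_J=0$.

For $b\in\max J$, every maximal element $a$ of $J-b$ either is maximal in $J$ or satisfies $a\prec b$. Define $h^{(b)}_a=h_a$ in the first case and $h^{(b)}_a=h_b$ in the second. Functions of vectors below are taken entrywise.

\begin{lemma}\label{lem:volume}
Let $m\geq2$, and let $h$ attain~\eqref{eq:psi} with $\ip{p}{h}=1$. For every $b\in\max J$ and every probability vector $r$ on $\max J$,
\begin{align}
\log\frac{V_{J-b}(h^{(b)})}{V_{J-b}(\mathbf1)}&\geq\Psi_J(p)+\log\frac{p_b}{\pi_J(b)},\label{eq:facet}\\
1-\ip{r}{h}&\leq\KL{r}{p}+\frac{\Psi_J(p)}{m}.\label{eq:friction}
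\end{align}
\end{lemma}
\begin{proof}
For small $s>0$, maximality gives $V_J(h-se_b)\leq(1-sp_b)^mV_J(h)$. The removed region has $y_b\in(h_b-s,h_b]$, and its other coordinates lie in the polytope defining $V_{J-b}(h^{(b)})$. Thus $V_J(h)-V_J(h-se_b)\leq sV_{J-b}(h^{(b)})$. Letting $s\downarrow0$ yields
\begin{equation*}
V_{J-b}(h^{(b)})\geq mp_bV_J(h).
\end{equation*}
Dividing by $V_{J-b}(\mathbf1)=m\pi_J(b)V_J(\mathbf1)$ proves~\eqref{eq:facet}.

Let $G(s)=\log V_J(h^s)$. In the coordinates $z_a=\log y_a$, this volume is the integral of $\exp(\sum_az_a)$ over a region defined by linear inequalities in $(z,s)$. Marginals of log-concave functions are log-concave \cite{Prekopa}, so $G$ is concave. For $0<s<1$, concavity and maximality give
\begin{equation*}
\Psi_J(p)=G(1)-G(0)\geq\frac{G(1)-G(s)}{1-s}\geq-\frac{m\log\ip{p}{h^s}}{1-s}.
\end{equation*}
Letting $s\uparrow1$ gives $\Psi_J(p)\geq m\ip{p}{h\log h}$.

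For $u>0$ we have $e^{1-u}-1\leq u\log u+2(1-u)$. Indeed, the two sides agree to first order at $u=1$, and their second derivatives satisfy $e^{1-u}\leq1/u$. The variational formula for relative entropy now gives
\begin{align*}
\ip{r}{\mathbf1-h}
&\leq\KL{r}{p}+\log\ip{p}{e^{\mathbf1-h}}\\
&\leq\KL{r}{p}+\ip{p}{e^{\mathbf1-h}-\mathbf1}
\leq\KL{r}{p}+\ip{p}{h\log h}.
\end{align*}
This proves~\eqref{eq:friction}.
\end{proof}

\subsection{Summing along the sweep}

\begin{proof}[Proof of Theorem~\ref{thm:poset}]
By continuity, assume that $\nu$ has full support. Put $\delta=(1-\lambda)/2$, so that $\beta=\delta/(1-\delta)$. Let $\nu_0=\nu$ and
\begin{equation*}
\nu_j=\nu_{j-1}K_j=\delta\nu_{j-1}+(1-\delta)\nu_{j-1}\tau_j.
\end{equation*}
The map $\tau_j$ is a bijection and preserves relative entropy with respect to $\Pi$. Therefore
\begin{equation}\label{eq:poset-loss}
\begin{aligned}
\KL{\nu_{j-1}}{\Pi}-\KL{\nu_j}{\Pi}
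&=\delta\,\KL{\nu_{j-1}}{\nu_j}+(1-\delta)\KL{\nu_{j-1}\tau_j}{\nu_j}\\
&\geq\delta\,\KL{\nu_{j-1}}{\nu_j}.
\end{aligned}
\end{equation}

Run the sweep from $\sigma\sim\nu$. Let $\mathcal F_m$ be generated by $\sigma_{>m}$, which determines $J_m=\{\sigma_1,\ldots,\sigma_m\}$. Let $A_m$ be the element in position $m$ after the first $m-1$ updates. Denote the conditional laws of $\sigma_m$ and $A_m$ given $\mathcal F_m$ by $r_m$ and $p_m$, respectively. Both are strictly positive probability vectors on $\max J_m$. The chain rule and data processing give
\begin{equation}\label{eq:poset-chain}
\KL{\nu}{\Pi}=\sum_{m=2}^n\E\,\KL{r_m}{\pi_{J_m}},\qquad
\E\,\KL{r_m}{p_m}\leq\KL{\nu_{m-2}}{\nu_{m-1}}.
\end{equation}
For the second relation, note that positions $m,\ldots,n$ hold $(\sigma_m,\sigma_{>m})$ just before update $m-1$ and $(A_m,\sigma_{>m})$ just after it.

Put $\Psi_m=\Psi_{J_m}(p_m)$. Fix $m\geq2$, condition on $\mathcal F_m$, and let $h$ be a maximizer for $\Psi_m$ with $\ip{p_m}{h}=1$. Use $h^{(\sigma_m)}$ as a test vector for $\Psi_{m-1}$. By~\eqref{eq:facet} and $\log u\leq u-1$,
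\begin{equation}\label{eq:step}
\Psi_{m-1}\geq\Psi_m+\log\frac{p_m(\sigma_m)}{\pi_{J_m}(\sigma_m)}
-(m-1)\bigl(\ip{p_{m-1}}{h^{(\sigma_m)}}-1\bigr).
\end{equation}

If update $m-1$ applies $\tau_{m-1}$, then $A_m=\sigma_m$ when $A_{m-1}\prec\sigma_m$, and $A_m=A_{m-1}$ otherwise. In both cases $h_{A_m}=h^{(\sigma_m)}_{A_{m-1}}$. If the update is skipped, then $A_m=\sigma_m$. Consequently,
\begin{equation*}
1=\ip{p_m}{h}
=(1-\delta)\,\E\bigl[\ip{p_{m-1}}{h^{(\sigma_m)}}\mid\mathcal F_m\bigr]+\delta\ip{r_m}{h}.
\end{equation*}
The last parenthesis in~\eqref{eq:step} thus has conditional mean $\beta(1-\ip{r_m}{h})$. The logarithm has conditional mean $\KL{r_m}{\pi_{J_m}}-\KL{r_m}{p_m}$. Applying~\eqref{eq:friction} and $\Psi_m\geq0$ gives
\begin{equation*}
\KL{r_m}{\pi_{J_m}}+(1-\beta)\Psi_m
\leq\E[\Psi_{m-1}\mid\mathcal F_m]+\{1+(m-1)\beta\}\KL{r_m}{p_m}.
\end{equation*}

Multiply by $(1-\beta)^{m-1}$, take expectations, and sum over $m=2,\ldots,n$. The terms involving $\Psi$ telescope, with $\Psi_1=0$ and $\Psi_n\geq0$. Since $(1-\beta)^k(1+k\beta)\leq1$ for $k\geq0$, equation~\eqref{eq:poset-chain} yields
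\begin{equation*}
(1-\beta)^{n-1}\KL{\nu}{\Pi}\leq\sum_{j=1}^{n-1}\KL{\nu_{j-1}}{\nu_j}.
\end{equation*}
Summing~\eqref{eq:poset-loss} over $j$ now proves~\eqref{eq:poset}. For $\lambda=(n-1)/(n+1)$, we have $\delta=1/(n+1)$, $\beta=1/n$, and $(1-1/n)^{n-1}\geq e^{-1}$.
\end{proof}

\begingroup
\small
\begin{thebibliography}{99}

\bibitem{Adler} S.~L. Adler. Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions. \emph{Phys. Rev. D}, 23:2901--2904, 1981.

\bibitem{ALZ} F.~Ascolani, H.~Lavenant, and G.~Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858, 2024.

\bibitem{BF} P.~Barone and A.~Frigessi. Improving stochastic relaxation for Gaussian random fields. \emph{Probab. Engrg. Inform. Sci.}, 4:369--389, 1990.

\bibitem{BR} A.~Blanca and M.~T. Rafid. Optimal mixing of the systematic scan dynamics via approximate tensorization of entropy. arXiv:2609.05750, 2026.

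\bibitem{BL} S.~G. Bobkov and M.~Ledoux. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.}, 10:1028--1052, 2000.

\bibitem{BW} F.~R. Brown and T.~J. Woch. Overrelaxed heat-bath and Metropolis algorithms for accelerating pure gauge Monte Carlo calculations. \emph{Phys. Rev. Lett.}, 58:2394--2396, 1987.

\bibitem{BD} R.~Bubley and M.~Dyer. Faster random generation of linear extensions. \emph{Discrete Math.}, 201:81--88, 1999.

\bibitem{Caffarelli} L.~A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 214:547--563, 2000.

\bibitem{FP} C.~Fox and A.~Parker. Accelerated Gibbs sampling of normal distributions using matrix splittings and polynomials. \emph{Bernoulli}, 23:3711--3743, 2017.

\bibitem{Gross} L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 97:1061--1083, 1975.

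\bibitem{Gurvits} L.~Gurvits. Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. \emph{Electron. J. Combin.}, 15:R66, 2008.

\bibitem{HK} I.~Horv\'ath and A.~D. Kennedy. The LHMC algorithm for free field theory: reexamining overrelaxation. arXiv:hep-lat/9708024, 1997.

\bibitem{Kwon} Y.~Kwon. Cost comparisons for random and deterministic scans in component-wise Markov chains. arXiv:2610.01121, 2026.

\bibitem{KJQ} Y.~Kwon, G.~Jones, and Q.~Qin. Solidarity of spectral gaps for component-wise Markov chains. arXiv:2604.23229, 2026.

\bibitem{Lu} J.~Lu. A sharp hypocoercive entropy decay estimate for underdamped Langevin dynamics. arXiv:2605.01933, 2026.

\bibitem{MSWW} S.~Mitra, V.~Srinivasan, X.~Wang, and A.~Wibisono. Accelerated mixing time of randomized Hamiltonian Monte Carlo. arXiv:2607.12902, 2026.

\bibitem{MW} P.~Monmarch\'e and L.~Wang. On the entropic convergence for piecewise deterministic samplers: speedup and obstruction. arXiv:2606.26086, 2026.

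\bibitem{Neal} R.~M. Neal. Suppressing random walks in Markov chain Monte Carlo using ordered overrelaxation. arXiv:bayes-an/9506004, 1995.

\bibitem{PA} J.~Platnick and E.~Anand. How many coin flips does it take to shuffle a deck? arXiv:2612.25892, 2026.

\bibitem{Prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.

\bibitem{RS} G.~O. Roberts and S.~K. Sahu. Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. \emph{J. Roy. Statist. Soc. Ser. B}, 59:291--317, 1997.

\bibitem{Schneider} R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Cambridge University Press, second edition, 2014.

\bibitem{Stanley} R.~P. Stanley. Two poset polytopes. \emph{Discrete Comput. Geom.}, 1:9--23, 1986.

\bibitem{Talagrand} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6:587--600, 1996.

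\bibitem{Wang} H.~Wang. Optimal mixing of random-to-random shuffling on linear extensions. arXiv:2611.19829, 2026.

\bibitem{Wilson} D.~B. Wilson. Mixing times of lozenge tiling and card shuffling Markov chains. \emph{Ann. Appl. Probab.}, 14:274--325, 2004.

\bibitem{Young} D.~M. Young. \emph{Iterative Solution of Large Linear Systems}. Academic Press, 1971.

\end{thebibliography}
\endgroup

\end{document}
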